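# A square-root-size neural network for every first-order motif grammar

Claude

*Autonomous unpublished manuscript*

## Abstract

ARGMINN is an interpretable architecture for regulatory genomics in which each attention head puts a single query to the whole sequence. Tseng et al. (2024) proved that it can recognize any first-order rule about motifs, using a construction whose size can be exponential in the sequence length $\ell$. We show that $O(\ell^{1/2+\varepsilon})$ parameters suffice for every fixed rule and every $\varepsilon>0$, even if the rule uses modular counting. More generally, $O(\ell^{1+\varepsilon}/p)$ parameters suffice with $p$ bits of precision, for $p$ from logarithmic up to $\sqrt\ell$. For filters of bounded width, this trade-off is optimal up to the factor $\ell^\varepsilon$ for every first-order rule outside a decidable class. Rules inside that class need only $O(\log\ell)$ parameters.

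## 1 Introduction

Transcription factors bind short DNA patterns called motifs, and the activity of a regulatory sequence depends on how its motifs are arranged. Many arrangements can be stated in first-order logic. One example is that some activator site precedes a promoter site with no insulator site between them.

Tseng et al. (2024) introduced the ARGMINN architecture to learn such rules. Their main theorem states that it can recognize every first-order rule. The proof expands the rule into disjunctive normal form, assigns a head to each term, and uses one-hot positional encodings. There can be exponentially many terms, and the encoding alone forces linearly many parameters.

A linear bound might seem to be the natural limit. ARGMINN never updates its tokens, so everything it learns about a sequence passes through a few weighted averages per head. If each head retrieves one motif instance, reading the sequence takes about $\ell$ heads.

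In this work, we go well below that limit. We cut the sequence into blocks and use soft attention to average them. The network then evaluates the rule on the *average block*, and recovers the answers for all the individual blocks from the digits of the result.

In Section 3, we define the model. In Section 4, we state our results: **1)** a construction with $O(\ell^{1/2+\varepsilon})$ parameters, one head per layer and three positional coordinates; **2)** a trade-off between size and precision; and **3)** a classification of the rules for which this trade-off is optimal. Appendix A contains the proofs.

## 2 Related Work

Logic is a standard measure of the expressivity of attention (Chiang et al., 2023). Masked hard-attention transformers of fixed size recognize exactly the first-order languages (Yang et al., 2024). They issue a query at every position, so those constructions do not transfer to ARGMINN. For one layer with a single query position and no MLP, Rajaraman et al. (2026) showed that $2^n$ heads compute any $n$-bit function. Chakrabarti et al. (2026) found sharp precision thresholds for testing equality in one layer. We know of no earlier sublinear bound for all first-order rules with single-query attention.

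The closest analogue of our trade-off concerns memorization. Vardi et al. (2022) store $N$ labelled points in about $\sqrt N$ long weights, using the bit extraction of Bartlett et al. (1998). In that setting the packed data are known in advance. Here the packed data are the input, and the network has to compute on them without unpacking them.

Our construction borrows several tools. The block weights come from the sets of Behrend (1946). Progression-free sets were used to separate simultaneous products by Coppersmith & Winograd (1990) and Block et al. (2017). The square layout resembles the disjointness protocol of Aaronson & Wigderson (2009). We also use trees of small circuits (Allender & Koucký, 2010), parity tests for OR gates (Razborov, 1987), modulus amplification (Toda, 1991; Beigel & Tarui, 1994), and multiplication by finite differences (Lin et al., 2017).

Our lower bounds adapt known methods. The first combines a communication protocol for attention (Sanford et al., 2023) with the algebraic approach of Raymond et al. (1998) and Tesson & Thérien (2005). The second counts sign patterns as in Goldberg & Jerrum (1995), treating part of the input as parameters as in Kozachinskiy et al. (2025).

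## 3 ARGMINN Architecture

We use the model analyzed in the proof of Tseng et al. (2024), which has softmax attention and no dropout or layer normalization. As in that proof, the weights and positional encodings may depend on $\ell$.

### 3.1 Module 1: Motif Scanners

Let $\Sigma=\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}$. Convolutional filters of width $w$, with biases and a ReLU, map a one-hot-encoded sequence $S\in\Sigma^\ell$ to activation vectors $A_0,\dots,A_{n-1}$, where $n=\ell-w+1$. Appending positional encodings gives the tokens $z_i=[A_i\Vert P_i]$.

### 3.2 Module 2: Syntax Builder

The memory $m_0$ is a vector of ones. Each head of layer $l$ has its own matrices and computes

$$s_i=\langle W_Qm_{l-1},W_Kz_i\rangle,\qquad o=\sum_i\operatorname{softmax}(s)_i\,W_Vz_i .$$

The usual scale factor is absorbed into $W_Q$. An MLP with one hidden ReLU layer maps the concatenated head outputs to the update $m_l-m_{l-1}$. In particular, the MLP does not receive the memory. The classifier accepts if an affine function of the final memory is positive.

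### 3.3 Size and Precision

The *size* $\Pi$ is the number of entries in all weight matrices and biases, zeros included. The positional encodings are not trained and are not counted.

A classifier recognizes a rule *with precision $p$* if the following conditions hold.

1. Its weights and positional encodings are multiples of $2^{-p}$ in $[-2^p,2^p]$.
2. On every $S\in\Sigma^\ell$, the decision is correct and all logits, values and memory entries lie in $[-2^p,2^p]$. This remains true if an adversary changes each coordinate of each head output and each memory update by up to $2^{-p}$.

Such a classifier is also correct in exact arithmetic.

A classifier is *oblivious* if each head either has zero key and value weights on the activations, or forms its query only from memory coordinates to which no MLP writes. Thus the queries with which it reads the sequence are fixed in advance.

## 4 Theoretical results

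Fix finitely many position-weight matrices, padded to a common width $w_0$, each with a threshold. The predicate $M_c(x)$ says that the window starting at $x$ reaches the threshold of motif $c$. A *first-order sentence* is built from these predicates, the order on window positions, Boolean connectives and quantifiers. A *modular quantifier* states that the number of positions satisfying a formula has a given residue modulo a fixed integer. Throughout, the sentence is fixed and $\ell\ge2$ grows.

**Theorem 1.** *Let $\sigma$ be a first-order sentence, possibly with modular quantifiers, and let $\varepsilon>0$. There is a constant $C$ such that, whenever $C\log\ell\le p\le\sqrt\ell$, an ARGMINN classifier of size at most*

$$C\,\ell^{1+\varepsilon}/p$$

*recognizes $\sigma$ with precision $p$. It is oblivious and has one head per layer, three positional coordinates, and two filters of width $w_0$ per motif. In particular, size $O(\ell^{1/2+\varepsilon})$ suffices in exact arithmetic.*

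Some rules are much cheaper. Let $L_\sigma$ be the set of DNA sequences satisfying $\sigma$. Call $\sigma$ *two-variable* if $L_\sigma$ is definable in the logic $\mathrm{FO}^2[<,+1,\mathrm{MOD}]$. This logic has two reusable variables, the order, tests on a bounded neighborhood of a position, and tests on the residue of a position or of the length modulo a fixed integer.

**Theorem 2.** *Let $\sigma$ be a first-order sentence without modular quantifiers.*

*(a) If $\sigma$ is two-variable, it is recognized with size $O(\log\ell)$, precision $O(\log\ell)$ and filters of constant width.*

*(b) Otherwise, there are $c>0$ and an infinite arithmetic progression of lengths on which the following holds. Every classifier with filter width $w$ that recognizes $\sigma$ with precision $p\ge\log\ell$ satisfies*

$$\Pi\,p\ge c\,\ell/w ,$$

*whatever its depth, number of heads and positional encodings. If it is oblivious, it also satisfies*

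$$\Pi^2\log(p\ell)\ge c\,\ell/w .$$

It is decidable which case applies (Dartois & Paperman, 2014). Rules asking for two motifs in a given order, or at a fixed spacing, fall under (a). The insulator rule of Section 1 falls under (b), already for single-base motifs.

Combining the two theorems gives exact exponents.

**Corollary 2.1.** *In case (b), allow filters of any fixed maximum width $w\ge w_0$, and let $p=\lfloor\ell^\beta\rfloor$. Along the progression, the least size is $\ell^{1-\beta+o(1)}$ for $0<\beta\le1/2$. For $\beta\ge1/2$, the least size of an oblivious classifier is $\ell^{1/2+o(1)}$.*

The proof of Theorem 1 runs as follows. Split the sequence into $N$ blocks. With suitable attention weights, the value of a low-degree polynomial on the average block contains its value on every block among its digits. Evaluating the polynomial takes about $\ell/N$ layers, and reading the digits takes about $N$. A first-order rule need not be a low-degree polynomial, but it can be decoded from one after its OR gates are replaced by suitable parity tests. The network finds tests that work for the given input by a deterministic search, which uses the same averaging procedure.

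## 5 Discussion

Every first-order motif rule can be recognized with far fewer parameters, layers and heads than there are positions. The saving is paid for in precision. For rules that are not two-variable, Theorem 2 shows that this is unavoidable with filters of bounded width.

The results are asymptotic statements about representation. The constants are large, the positional encodings are specially designed, and we make no claim about training. Two questions remain open. For precision above $\sqrt\ell$, our matching lower bound covers only oblivious classifiers. We also do not determine the optimal size when the filter width grows as a power of $\ell$.

## A Supplementary Proofs

### A.1 Proof of Theorem 1

**Conventions**

Fix an integer $t\ge2$, to be chosen at the end, and assume that $\ell$ is large. Put

$$f=\lceil\ell^{1/t}\rceil,\qquad k=\lceil\ell^{1/t^2}\rceil,\qquad B=2^{k^2}.$$

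Call a quantity *small* if it is $O(\ell^{c/t})$ with $c$ depending only on $\sigma$. Implied constants, and the exponents in $\operatorname{polylog}\ell$, may depend on both $\sigma$ and $t$.

Fix $1\le N\le\sqrt\ell$ and let $h=\lceil n/N\rceil\ge2$. Write each position as $i=jh+r$, with *block* $0\le j<N$ and *offset* $0\le r<h$. Set $M_c(i)=0$ for $i\ge n$.

**Motif-scanner module**

There are finitely many possible windows. We can therefore move each threshold into a gap between scores, round and rescale, so that the matrices and thresholds become integers and the predicates are unchanged. For a motif with threshold $\theta$, use two copies of its matrix with biases $1-\theta$ and $-\theta$. The difference of their activations is exactly $M_c(i)$.

**Positional encodings**

**Lemma 1** (Behrend's construction). *There are integers $a_0>\dots>a_{N-1}\ge0$, with $a_0=O(N\ell^{4/t})$, such that $a_{j_1}+\dots+a_{j_k}=ka_j$ holds only if $j_1=\dots=j_k=j$.*

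*Proof.* Let $d\ge0$ be least with $f^d\ge N$, so that $d\le t$ and $f^d\le fN$. For $v\in\{0,\dots,f-1\}^d$, put

$$a(v)=\sum_{c=0}^{d-1}v_c(kf)^c+\Vert v\Vert_2^2\,(kf)^d .$$

These numbers are distinct and at most $(1+tf^2)k^tfN=O(N\ell^{4/t})$. Adding $k$ of them causes no carry in the lowest $d$ digits in base $kf$. Hence $\sum_ia(v^i)=ka(v)$ implies $\sum_iv^i=kv$ and $\sum_i\Vert v^i\Vert^2=k\Vert v\Vert^2$. It follows that $\sum_i\Vert v^i-v\Vert^2=0$. Take any $N$ of the numbers in decreasing order. ∎

We define

$$P_{jh+r}=(r,\ r^2,\ a_j),\qquad U=\sum_jB^{a_j},\qquad \pi_j=B^{a_j}/U,\qquad R=k^2(ka_0+1).$$

Then $R/N$ is small, and $U^k\le N^kB^{ka_0}<2^R$. The next lemma explains the choice of the weights $\pi_j$. We write $\mathbf 1$ for the all-ones vector.

**Lemma 2.** *Let $F$ be a polynomial of degree at most $k$ with nonnegative integer coefficients, and suppose $N^kF(\mathbf 1)<B$. For any Boolean vectors $x_0,\dots,x_{N-1}$, the number*

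$$Z=U^k\,F\Big(\sum_j\pi_jx_j\Big)$$

*is an integer in $[0,2^R)$. Its base-$B$ digit in place $ka_j$ is $F(x_j)$.*

*Proof.* Add a dummy coordinate equal to $1$ in every $x_j$, and hence also in their average. Write $F$ as a sum of $F(\mathbf 1)$ monomials with coefficient one, and pad each to degree $k$ with the dummy coordinate. The monomial in coordinates $c_1,\dots,c_k$ contributes

$$\sum_{j_1,\dots,j_k}x_{j_1,c_1}\cdots x_{j_k,c_k}\,B^{a_{j_1}+\dots+a_{j_k}}$$

to $Z$. Thus $Z$ is a sum of fewer than $B$ powers of $B$, with exponents at most $ka_0$, and there are no carries. By Lemma 1, the exponent $ka_j$ arises only from $j_1=\dots=j_k=j$. The coefficients of these terms add up to $F(x_j)$. ∎

**Syntax-builder module**

We describe the syntax builder by a program. A *$b$-bit program* is a fixed list of assignments to real registers, each register being written before it is read. The allowed assignments are

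$$u\leftarrow\alpha_0+\alpha_1v+\alpha_2v',\qquad u\leftarrow\operatorname{ReLU}(v),\qquad u\leftarrow vv',\qquad u\leftarrow\sum_j\pi_jM_c(jh+r_0).$$

The constants satisfy $|\alpha_i|\le2^b$. The last form is a *load*, with $c$ and $r_0$ fixed in the instruction. Every assignment may incur an arbitrary error of up to $2^{-b}$. The program is *correct* if, despite these errors, its registers stay in $[-2^b,2^b]$ and its output register ends within $1/4$ of the truth value of $\sigma$.

**Lemma 3.** *Suppose $2^b\ge\max(\ell,U)$. A correct $b$-bit program with $T$ instructions and $D$ registers yields an oblivious classifier with one head per layer, size $O(TD)$ and precision $O(b+\log T)$.*

*Proof.* The memory holds the registers, $O(1)$ scratch coordinates, and one coordinate that is never written and so equals $1$. The logits of a head can be any linear form in $(r,r^2,a_j)$ whose coefficients are affine in the registers. Terms independent of the position do not affect the softmax.

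For a load, use the logits $-\lambda(r-r_0)^2+a_j\ln B$ and the value $M_c(i)$. Offset $r_0$ occurs in block $0$, so the other offsets receive total attention at most $nUe^{-\lambda}$. Positions with offset $r_0$ receive attention proportional to $\pi_j$. The MLP multiplies the output by the constant $\sum_{j:\,jh+r_0<n}\pi_j$.

To let the MLP see a register, we pass it through the query. Let $n_0$ and $n_1$ count the positions with offsets $0$ and $1$. Then $n_1\le n_0\le2n_1$. Put $\kappa=\ln(n_0/(2n_1))$, and use the logits $-\lambda r(r-1)+(y+\kappa)r$ and the value $r$. If $|y|\le1$ and $\lambda\ge4$, all logits with $r\ge2$ are at most $-\lambda$. The output is therefore within $n^2e^{-\lambda}$ of

$$\mu(y)=\frac{e^y}{2+e^y}.$$

Since $\mu(0)=1/3$, $\mu'(0)=2/9$ and $\mu''(0)=2/27$, Taylor's theorem gives

$$v=\frac9{2\delta}\Big(\mu(\delta v)-\frac13\Big)+O(\delta v^2),\qquad v^2=\frac{27}{2\delta^2}\Big(\mu(\delta v)+\mu(-\delta v)-\frac23\Big)+O(\delta^2v^4).$$

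Up to these errors, one layer can add an affine function of $v$, or $\operatorname{ReLU}(v)$, to any coordinate. In particular, it can clear a coordinate by adding its negative. Two layers can add a multiple of $v^2$ to a scratch coordinate, and $4vv'=(v+v')^2-(v-v')^2$ then gives products.

Each assignment now takes $O(1)$ layers: clear the scratch space, compute the result there, clear $u$, and copy the result. All numbers read are $2^{O(b)}$, with a constant independent of $\delta$. Choose $\delta=2^{-C_1b}$ and then $\lambda=C_2b$, with large constants. The error per assignment is then at most $2^{-b-1}$.

All weights and intermediate numbers are $2^{O(b)}$. On this range, the layers for one assignment are $2^{O(b)}$-Lipschitz in their nonzero weights, their head outputs and the coordinates they read. Under the perturbations of Section 3.3, a coordinate drifts by $O(T2^{-p})$ between writes. Rounding the weights and allowing the perturbations therefore adds at most $2^{O(b)}T2^{-p}$ to the error of an assignment. This is below $2^{-b-1}$ for a suitable $p=O(b+\log T)$.

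Thus every perturbed run follows a permitted run of the program. The classifier compares the output register with $1/2$. Each layer has $O(D)$ parameters. Loads have fixed queries and all other heads ignore the activations, so the classifier is oblivious. ∎

Programs can also perform Boolean computation. The function

$$\operatorname{step}(v)=\operatorname{ReLU}(2v-\tfrac12)-\operatorname{ReLU}(2v-\tfrac32)$$

is $0$ for $v\le1/4$ and $1$ for $v\ge3/4$. We compute AND as $\operatorname{step}(v+v'-1)$ and NOT as $\operatorname{step}(1-v)$. Every resulting bit has error $O(2^{-b})$, however long the computation is.

For $N=1$ we have $U=1$, and a load returns a single bit $M_c(i)$. Running a finite automaton for $\sigma$ then gives a *baseline classifier* of size $O(\ell)$ and precision $O(\log\ell)$.

**A circuit for one block**

We use two published facts.

1. The truth of $\sigma$ is determined by the product, in a finite monoid $\mathcal M$, of elements assigned to the vectors $(M_c(i))_c$. All subgroups of $\mathcal M$ are solvable (Straubing et al., 1995).
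2. In such a monoid, a product of $f$ elements is computed by a circuit of constant depth and size $f^{O(1)}$. Its gates are NOT, OR and $\mathrm{MOD}_q$, for primes $q$ in a fixed finite set (Barrington & Thérien, 1988). Fan-in is unbounded, and $\mathrm{MOD}_q$ outputs $1$ when its input sum is not divisible by $q$.

Let $x_j$ list the bits $M_c(jh+r)$ of block $j$, together with one bit per offset saying whether that position exists. Absent positions are assigned the identity of $\mathcal M$. Multiply the $h$ elements along a tree with fan-in at most $f$, depth at most $t$ and $O(h)$ nodes, using the second fact at each node. This gives a constant-depth circuit $\mathcal C$ that maps $x_j$ to the product of block $j$. The circuit at each node has small size, and all fan-ins are bounded by a small number $G$.

There is a list of $6G$ vectors in $\{0,1\}^G$ such that every nonzero $z\in\{0,1\}^G$ has odd inner product with at least a quarter of them. Indeed, by Hoeffding's inequality a random list fails for a given $z$ with probability at most $e^{-6G/8}<2^{-G}$. Fix such a list of *candidates*.

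Let $J=O(\log\ell)$, with a constant chosen below. Replace each OR gate of depth $d$ in $\mathcal C$, with input vector $z$ padded by zeros, by

$$\bigvee_{c=1}^J\big(\langle\rho_{d,c},z\rangle\bmod2\big).\tag{1}$$

Here depth means the length of a longest path from an input. The *masks* $\rho_{d,c}\in\{0,1\}^G$ are new inputs, shared by all gates of depth $d$ and by all blocks. Their total length is small. By De Morgan's law, the resulting circuit $\mathcal C'$ has constant depth and uses only NOT gates, $\mathrm{MOD}_q$ gates and AND gates of fan-in $O(\log\ell)$.

**Evaluating all blocks at once**

A *statistic* is a sum of gates of $\mathcal C'$ with bounded nonnegative integer weights.

**Lemma 4.** *Let $\Phi$ be a statistic and let $b=3R$. Given masks $\rho$ in its registers, a $b$-bit program can produce $\Phi(x_0,\rho),\dots,\Phi(x_{N-1},\rho)$ in binary, one at a time and in this order. It uses a small number of registers and a small multiple of $h+N$ instructions.*

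*Proof.* *Step 1: a low-degree polynomial.* This step follows Beigel & Tarui (1994). Divide the gates into a constant number $\Delta$ of stages, so that each gate reads only inputs and earlier stages, and all MOD gates of stage $i$ use one prime $q_i$. On Boolean arguments, a NOT, AND or MOD gate of stage $i$ agrees modulo $q_i$ with, respectively,

$$\varphi=1+(q_i-1)y,\qquad\varphi=\prod_cy_c,\qquad\varphi=\Big(\sum_cy_c\Big)^{q_i-1}.$$

The polynomial

$$H_K(y)=\sum_{c=K}^{2K-1}\binom{2K-1}{c}y^c(1-y)^{2K-1-c}$$

is divisible by $y^K$, and $1-H_K$ is divisible by $(1-y)^K$. It therefore maps integers congruent to $0$ or $1$ modulo $q$ to integers with the same residue modulo $q^K$.

Start with $F_\Delta=\Phi$, viewed as a linear polynomial in variables standing for the gates. Given $F_i$, let $K_i\ge1$ be least with $Q_i:=q_i^{K_i}>F_i(\mathbf 1)$. Reduce the coefficients of $H_{K_i}$ modulo $Q_i$ into $[0,Q_i)$. Obtain $F_{i-1}$ by substituting $H_{K_i}(\varphi)$ for each gate variable of stage $i$.

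All coefficients remain nonnegative. On Boolean inputs and the corresponding gate values, $F_{i-1}\equiv F_i\pmod{Q_i}$ and $0\le F_i<Q_i$. Consequently,

$$\Phi=\big(\cdots(F_0\bmod Q_1)\bmod Q_2\cdots\big)\bmod Q_\Delta.\tag{2}$$

Each polynomial substituted at stage $i$ has degree $O(K_i\log\ell)$ and value $2^{O(K_i\log\ell)}$ at $\mathbf 1$. By induction over the constantly many stages, every $K_i$ and $\deg F_i$ is $\operatorname{polylog}\ell$, and $F_i(\mathbf 1)\le2^{\operatorname{polylog}\ell}$. For large $\ell$, Lemma 2 therefore applies to $F_0$ and the points $(x_j,\rho)$.

*Step 2: evaluation at the average.* Each coordinate of $\sum_j\pi_j(x_j,\rho)$ is available to the program. Motif coordinates are loads, coordinates recording existence are constants, and mask coordinates are the mask bits themselves.

We evaluate $F_0$ without expanding it, by running $\mathcal C'$ over the reals with each gate computing its polynomial $H_{K_i}(\varphi)$. Traverse the tree depth first, and accumulate the weighted sum that defines $\Phi$. Apart from the masks and this sum, we store only the outputs of at most $tf$ nodes and the gates of the current node. This takes a small number of registers and a small multiple of $h$ instructions.

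The exact inputs lie in $[0,1]$. Each gate involves at most one sum of polynomially many terms, and $\operatorname{polylog}\ell$ other operations. By induction over the stages, all intermediate values are at most $2^{\operatorname{polylog}\ell}$ and all errors are at most $2^{\operatorname{polylog}\ell-b}$. Since $R\ge k^2$, multiplying by $U^k<2^R$ gives a number $y$ within $2^{-R}$ of the integer $Z$ of Lemma 2.

*Step 3: reading the digits.* For $i=R-1,\dots,0$, execute

$$v\leftarrow\operatorname{step}(y-2^i+1),\qquad y\leftarrow y-2^iv.$$

If $y$ is within $1/4$ of an integer in $[0,2^{i+1})$, then $v$ is bit $i$ of that integer, up to error $O(2^{-b})$. The total error added to $y$ is $O(2^{R-b})$, so this condition persists. The loop thus produces the bits of $Z$ from the top down, using $O(R)$ instructions.

Since the $a_j$ decrease, the digits $F_0(x_j,\rho)$ appear in the order $j=0,1,\dots$, at times known in advance. Store the $k^2$ bits of each such digit when it appears, and apply (2) by a Boolean circuit of small size. ∎

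**Choosing the masks**

Initially all masks are zero. We treat the depths $d$ in increasing order and, for each depth, the indices $c=1,\dots,J$ in turn. Let $\Phi$ count the gates (1) of depth $d$ that output $1$. For each candidate value of $\rho_{d,c}$, use Lemma 4 and a binary counter to compute $\sum_j\Phi(x_j,\rho)$. Keep a candidate with the largest sum. Comparing sums and conditionally copying a mask are Boolean computations of small size, so the list of instructions does not depend on the input.

We claim that afterwards $\mathcal C'$ agrees with $\mathcal C$ on every block. Suppose this holds for all gates of depth less than $d$. Call a pair consisting of a block and an OR gate of depth $d$ *missed* if the true OR is $1$ but (1) is $0$. The opposite error cannot occur.

Changing $\rho_{d,c}$ from zero to a candidate creates no new missed pairs. By averaging, some candidate repairs at least a quarter of the missed pairs. The candidate with the largest sum repairs at least as many. There are $\ell^{O(1)}$ pairs, so none remains after a suitable number $J=O(\log\ell)$ of rounds. Masks of greater depth do not affect these gates, and the claim follows by induction.

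**Completing the construction**

Apply Lemma 4 once more, with $\Phi$ the binary code of the block product. Multiply the $N$ products in $\mathcal M$ as they appear, and output whether the result is accepting. This program is correct.

It calls Lemma 4 a small number of times, and $h+N=O(\ell/N)$. By Lemma 3, there is a constant $c$ depending only on $\sigma$ such that, for large $\ell$, we obtain

$$\text{size }O(\ell^{1+c/t}/N)\qquad\text{and precision at most }N\ell^{c/t}.$$

Choose $t\ge2c/\varepsilon$. If $p\ge\ell^{c/t}$, take $N=\lfloor p\,\ell^{-c/t}\rfloor$, which gives size $O(\ell^{1+\varepsilon}/p)$. If $C\log\ell\le p<\ell^{c/t}$, the baseline classifier meets the same bound. For large $C$, the hypothesis $C\log\ell\le\sqrt\ell$ ensures that $\ell$ is large enough. ∎

### A.2 Proof of Theorem 2

**Two-variable sentences**

Fix a two-variable definition of $L_\sigma$. Tests on the length are constants, since $\ell$ is given. Let the *label* of a position consist of its neighborhood of radius $\varrho$, with end markers, and its residue modulo $q$. Choose the constants $\varrho$ and $q$ so that the label determines all unary tests in the definition.

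For a formula $\chi(x)$, let $\operatorname{first}(\chi)$ and $\operatorname{last}(\chi)$ be the first and last positions satisfying it, with default values $\ell$ and $-1$. As in Etessami et al. (2002), eliminate a quantifier $\exists y$ by putting its body in disjunctive normal form and separating the cases $y<x$, $y=x$ and $y>x$. Apart from subformulas in $x$ alone, this leaves conditions of the forms

$$x>\operatorname{first}(\chi),\qquad\chi(x),\qquad x<\operatorname{last}(\chi),$$

where $\chi$ has smaller quantifier depth.

It therefore suffices to compute constantly many first and last positions, in order of quantifier depth. Each is found by binary search with $O(\log\ell)$ tests of whether $\chi$ holds somewhere in an interval. Given the positions already found, each test reduces to $O(1)$ comparisons and $O(1)$ questions of whether a given label occurs in a given interval.

Use one indicator filter for each word of length $2\varrho+1$. Let $P_i$ consist of $i$, $i^2$ and the one-hot code of $i\bmod q$. The label of an interior position is determined by the token centered there, and labels near an end are determined by the first or last token. So we need only test whether some token in an interval $[\alpha,\beta]$, with $0\le\alpha\le\beta<n$, has a given window and a given residue.

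Let $I_i\in\{0,1,2\}$ count how many of these two conditions token $i$ meets. This is a linear function of $z_i$. The scores

$$\psi_i=\ell^2(I_i-2)+(i-\alpha)(\beta-i)$$

are integers, and the answer is yes exactly when $\max_i\psi_i\ge0$. Heads with logits $\lambda\psi_i$ return the averages of $I_i$, $i$ and $i^2$, from which we compute the average $\bar\psi$ of the scores. The attention distribution has entropy at most $\ln n$, so

$$\max_i\psi_i-(\ln n)/\lambda\le\bar\psi\le\max_i\psi_i .$$

With $\lambda=\lceil8\ln n\rceil$, the answer is $\operatorname{step}(\bar\psi+1)$, with a margin of $1/8$.

Allow these heads as additional assignments, and apply the proof of Lemma 3 with $N=1$. Only the conclusion of obliviousness is lost. Each binary search assembles its result from bits with error $O(2^{-b})$. Between applications of step, errors grow by a factor $\ell^{O(1)}$, so $b=O(\log\ell)$ suffices. There are $O(1)$ registers and $O(\log\ell)$ instructions, which proves (a).

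**Embedding set disjointness**

Let $\eta$ be the syntactic morphism of $L_\sigma$. Let $\tau\ge1$ be least with $\eta(\Sigma^\tau)=\eta(\Sigma^{2\tau})$, and call this semigroup $\mathcal S$. Write $z^\omega$ for the idempotent power of $z$. We use two published facts.

1. Since $L_\sigma$ is first-order definable, $z^\omega z=z^\omega$ for all $z$ (McNaughton & Papert, 1971).
2. The language $L_\sigma$ is definable in $\mathrm{FO}^2[<,+1,\mathrm{MOD}]$ if and only if $(xy)^\omega x(xy)^\omega=(xy)^\omega$ for all idempotents $e\in\mathcal S$ and all $x,y\in e\mathcal Se$ (Dartois & Paperman, 2014, Theorem 7).

In case (b), choose such $e,x,y$ with $gxg\ne g$, where $g=(xy)^\omega$. For example, the insulator rule with activator $\mathtt A$, promoter $\mathtt C$ and insulator $\mathtt G$ admits $e=\eta(\mathtt T)$, $x=\eta(\mathtt{CA})$ and $y=\eta(\mathtt G)$.

Put $g'=gxgyg$. We claim that $g'\ne g$. Otherwise, $z=gxg$ and $z'=gyg$ satisfy $zz'=g$, and hence $z^iz'^i=g$ for all $i\ge1$. For large $i$, this gives the contradiction $z=zg=z^{i+1}z'^i=z^iz'^i=g$. By the definition of $\eta$, there are therefore words $u,v$ such that exactly one of $\eta(u)g\eta(v)$ and $\eta(u)g'\eta(v)$ is accepting.

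Suppose Alice holds $X\subseteq\{1,\dots,\nu\}$ and Bob holds $Y\subseteq\{1,\dots,\nu\}$. For each index $i$, create four slots with values $gx,\ gx,\ yg,\ yg$. Alice owns the first and third, and replaces both by $e$ if $i\notin X$. Bob owns the other two, and replaces both by $e$ if $i\notin Y$. The four values multiply to $e$, $g$ or $g'$ when $i$ lies in neither, one or both sets, respectively. Append one fixed slot of value $g$. The total product is then $g$ if $X\cap Y=\emptyset$, and $g'$ if $|X\cap Y|=1$.

Represent each slot by a word of length $\tau$. Separate the slots by $w$ copies of a word for $e$, so that no filter window meets two slots. Pad with further copies, and add the prefix $u$ and suffix $v$. For all large $\ell\equiv|uv|\pmod\tau$, this accommodates $\nu=\Omega(\ell/w)$ indices. We may assume that $\ell/w$ is large, since otherwise both bounds hold for a small enough $c$.

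Give Alice the tokens whose windows meet her slots, and give Bob the rest. Each player can compute their own tokens.

**The bound for all classifiers**

The players maintain a common copy of the memory. For a given head, let $\Lambda_A$ be the logarithm of the sum of $\exp(s_i)$ over Alice's tokens, and let $o_A$ be the softmax average of her values. Define $\Lambda_B$ and $o_B$ similarly for Bob. The output of the head is

$$\gamma o_A+(1-\gamma)o_B,\qquad\text{where }\gamma=\frac1{1+\exp(\Lambda_B-\Lambda_A)}.$$

The players exchange $\Lambda_A,\Lambda_B,o_A,o_B$ to accuracy $2^{-2p-3}$, using $O(p)$ bits per coordinate. This determines the output to within $2^{-p}$, so they follow a permitted perturbed run of the classifier.

The whole protocol uses $O(\Pi p)$ bits and distinguishes $|X\cap Y|=0$ from $|X\cap Y|=1$. That task requires $\Omega(\nu)$ bits (Razborov, 1992). Hence $\Pi p=\Omega(\ell/w)$.

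**The bound for oblivious classifiers**

We may assume $\Pi\le\ell$. For each head with a fixed query, Alice's contributions to its numerator and denominator depend only on $X$. Collect them in a vector $\xi(X)\in\mathbb R^V$, where $V\le2\Pi$.

For each singleton $Y=\{i\}$, we simulate the classifier from $\xi(X)$. Evaluate these heads and all MLPs exactly. The remaining heads have keys and values independent of the sequence, and we approximate them as follows. Put $\Lambda=2p+\lceil\ln\ell\rceil+4$. Subtract the largest logit, discard logits below $-\Lambda$, and replace the exponential on $[-\Lambda,0]$ by a Taylor polynomial of degree $O(p)$ with error at most $\exp(-\Lambda)$.

The unnormalized weights sum to at least $1$, and they change by at most $\ell\exp(-\Lambda)$ in total. The output of the head therefore changes by at most $2^{-p}$. Thus the simulation decides whether $i\in X$.

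A *branch* of the simulation specifies which ReLUs are active and, for each approximated head, the largest logit and the discarded set. For a head with query dimension $d$, the latter choices depend on the signs of $O(\ell^2)$ affine functions on $\mathbb R^d$. They have $\ell^{O(d)}$ possibilities, so there are $\ell^{O(\Pi)}$ branches in all.

Along a branch, the memory entries are rational functions of $\xi$ with a common denominator. Each head multiplies the degree bound by $O(p)$. Every quantity whose sign is tested is thus a ratio of polynomials of degree $p^{O(\Pi)}$.

Over all singletons and branches, we obtain $\ell^{O(\Pi)}$ polynomials whose signs at $\xi(X)$ determine $X$. By the bound of Warren (1968), in its standard form allowing zero signs, $m$ polynomials of degree at most $\Delta$ in $V$ variables realize at most $O(m\Delta)^V$ sign vectors. Therefore

$$2^\nu\le(p\ell)^{O(\Pi^2)},$$

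which gives $\Pi^2\log(p\ell)=\Omega(\ell/w)$ and completes the proof of (b). ∎
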